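# Domain Geometry and Public Randomness in Distributed Optimization over a Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server minimizes a smooth convex function over a convex body $\mathcal X\subset\mathbb R^d$, using stochastic gradients that $K$ clients send over $N$ uses of a Gaussian multiple access channel (MAC). Jha bounded the optimal error for the worst domain of a given diameter, with unlimited public randomness. We study each fixed domain and each amount of public randomness. Suppose that the gradients have norm at most $B$ and variance at most $\sigma^2$, and that in every query the encoders see only the current gradient, private coins, and a public symbol with $M$ possible values. When $K$ exceeds an explicit threshold, we prove that the min-max error as $N\to\infty$ is, up to universal constants,
$$\frac1{\sqrt{KN}}\left(\sigma D\sqrt{\frac dM}+w(\mathcal X)\sqrt{\sigma^2+\frac{B^2}{\mathtt{SNR}}}\right).$$
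Here $D$ is the diameter of $\mathcal X$ and $w(\mathcal X)$ is its Gaussian width. In this regime, schemes without public randomness are slowed down by $\sqrt d$ on every domain, while $\log_2(dD^2/w(\mathcal X)^2)$ public bits per query reduce this factor to $w(\mathcal X)/D$. The lower bounds cover arbitrary nonlinear encoders. The matching scheme is linear and rests on a matrix version of Kashin's representation, applied at the server.

## I. Introduction

Jha [1] studied how much a Gaussian MAC slows down stochastic convex optimization. At constant SNR, the slowdown is of order $\sqrt d$. This answer comes with two conventions. The error is maximized over all domains of diameter $D$, a choice made in [1] to keep geometry out of the lower bound. The clients and the server also share unlimited randomness, which the main scheme of [1] uses freely.

We ask how far the rate improves on a given domain, and how much public randomness the improvement costs. The two questions are linked. On a domain of small Gaussian width, a few channel uses per gradient suffice. But the channel adds the transmissions, so the clients must agree on which features of their gradients to send.

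Our main result (Theorem V.1) is the rate displayed in the abstract. It concerns the leading term as $N\to\infty$, and assumes
$$K\ge B^2/\sigma^2\qquad\text{and}\qquad K\ge (D/\beta)^2\,d\,\mathtt{SNR}\,\ln(eK),\tag{1}$$
where $\beta$ is the minimal width of $\mathcal X$. As in [1], the encoders depend neither on the query nor on time. Table I gives examples. Our individual bounds hold for every $K$; condition (1) is used to make them meet.

**Table I.** Order of $\sqrt{KN}\times$ (min-max error) as $N\to\infty$, for $\sigma=B=\mathtt{SNR}=1$, $d\geq2$ and $K\ge d^2\ln(eK)$. The last column gives, up to an additive constant, the public bits per query that are necessary and sufficient to reach the order in the third column.

| Unit ball | No public randomness | Unlimited public randomness | Public bits |
|---|---|---|---|
| Euclidean | $\sqrt d$ | $\sqrt d$ | $0$ |
| $\ell^q$, fixed $1<q<2$ | $\sqrt d$ | $d^{1-1/q}$ | $(2/q-1)\log_2d$ |
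| Nuclear norm, $\sqrt d\times\sqrt d$ | $\sqrt d$ | $d^{1/4}$ | $\frac12\log_2d$ |
| $\ell^1$ | $\sqrt d$ | $\sqrt{\ln d}$ | $\log_2(d/\ln d)$ |

The proofs use three ideas. First, once the public symbol is fixed, $\ell$ channel uses add up the clients' information in only $\ell$ directions. In all other directions the Fisher information grows at most logarithmically in $K$ at fixed SNR, whatever private coins are used. Second, a fixed-point argument gives, for each scheme, a gradient noise under which no direction is much more informative than the average. This produces the Gaussian width without logarithmic losses. Third, we find $M$ fixed sketches with $O(d)$ rows in total that the server can decode as accurately as fresh Gaussian sketches, up to constants, in every quadratic metric.

The closest works are [1] and its single-client predecessor [2], whose bounds concern worst-case domains. Lee, Barnes and Özgür [3] bound the trace of the Fisher information over a MAC using [4]. We use that argument too, but a trace bound does not detect the role of public randomness. Gaussian width appears in upper bounds for private optimization [5] and for sketched optimization [6], [7]. Yang and Yuan [8] show that it governs linear optimization from uncompressed Gaussian samples. A trade-off in the number of public bits is known for distributed goodness-of-fit testing [9]. We know of no earlier such trade-off for optimization over a MAC.

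Section II describes the model. Sections III and IV state the lower bounds and the scheme, and Section V combines them. Proofs are collected in Section VI, and Section VII concludes.

## II. Setup

The letters $c,C,C_0$ denote positive universal constants; $c$ and $C$ may change between occurrences. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The vector $G$ is standard Gaussian in $\mathbb R^d$, and $\Pi_{\mathcal V}$ is the Euclidean projection onto $\mathcal V$.

### A. Domains, functions and gradient estimates

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter $D$. By translation, assume $0\in\mathcal X$. Define
$$h(z)=\max_{x\in\mathcal X}\langle z,x\rangle,\qquad w=w(\mathcal X)=\mathbb E\,h(G),\qquad \beta=\min_{\|u\|=1}\big(h(u)+h(-u)\big).$$
Then $D/\sqrt{2\pi}\le w\le D\sqrt d/2$.

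The objective $f$ is convex and satisfies $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ on $\mathcal X$. At a query $x$, client $k$ draws $\hat g_k$ from a law determined by $k$ and $x$, independently of the other clients and of the past. For given $0<\sigma\le B$,
$$\mathbb E\hat g_k=\nabla f(x),\qquad \mathbb E\|\hat g_k-\nabla f(x)\|^2\le\sigma^2,\qquad\|\hat g_k\|\le B.\tag{2}$$

### B. Communication schemes and their randomness

A scheme of length $\ell$ consists of measurable encoders $\varphi_k(g,U,V_k)\in\mathbb R^\ell$. The public symbol $U$ takes at most $M$ values, and $M=\infty$ means that it is unrestricted. The private coins $V_k$ are unrestricted. These variables are independent of each other and of the gradients, and are drawn afresh for each query. The power constraint is
$$\mathbb E\|\varphi_k(g,U,V_k)\|^2\le\ell P\qquad\text{whenever }\|g\|\le B.$$
In each query the server observes $O=(U,Y)$, where
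$$Y=\sum_{k=1}^K\varphi_k(\hat g_k,U,V_k)+Z,\qquad Z\sim\mathcal N(0,\sigma_z^2I_\ell),\qquad \mathtt{SNR}=KP/\sigma_z^2.$$

### C. Over-the-air optimization on a fixed domain

A protocol uses one scheme for $T$ queries, with $T\ell\le N$. The server chooses the queries and the output $\hat x\in\mathcal X$ from its observations in any way. (In [1], observations first pass through an arbitrary decoder, which can be taken injective.) Put
$$\mathcal E^*_M(N)=\inf_{\text{protocols}}\ \sup_{f,\ \text{clients}}\Big(\mathbb Ef(\hat x)-\min_{\mathcal X}f\Big).$$
The protocol may depend on $N$, $\mathcal X$ and all other parameters. We study
$$\underline{\mathcal R}_M=\liminf_{N\to\infty}\sqrt{KN}\,\mathcal E_M^*(N),\qquad\overline{\mathcal R}_M=\limsup_{N\to\infty}\sqrt{KN}\,\mathcal E^*_M(N),$$
and abbreviate $\bar\sigma^2=\sigma^2+B^2/\mathtt{SNR}$.

## III. Preliminaries and Information Theoretic Lower Bounds

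### A. A benchmark from prior work

Sending the whole scaled gradient requires no public randomness and has the following guarantee.

**Theorem III.1** ([1, Theorem V.3]). *On every domain, $\overline{\mathcal R}_1\le\sqrt2\,\bar\sigma D\sqrt d$.*

### B. A convergence bound in terms of Gaussian width

We use dual averaging [10] with a Gaussian-smoothed potential, following Abernethy et al. [11]. For $\lambda,\eta>0$, let
$$\Psi(z)=\max_{x\in\mathcal X}\Big(\langle z,x\rangle-\frac\lambda2\|x\|^2\Big),\qquad\Phi(z)=\mathbb E\,\Psi(z+\eta G).$$

> **Algorithm 1.** Start from $z_1=0$ and write $x_i=\nabla\Phi(z_i)$. For $i=1,\dots,n$, obtain an estimate $\psi_i$ of $\nabla f(x_i)$ and set $z_{i+1}=z_i-\gamma\psi_i$. Output $\hat x=\frac1n\sum_{i=1}^nx_{i+1}$.

**Lemma III.2.** *The iterates lie in $\mathcal X$, and $H_i=\nabla^2\Phi(z_i)$ satisfies $0\preceq H_i\preceq I/\lambda$ and $\operatorname{tr}H_i\le w/\eta$. Put $\zeta_i=\psi_i-\nabla f(x_i)$. Suppose that, conditionally on the past,*
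$$\mathbb E\zeta_i=0,\qquad\mathbb E\,\zeta_i^\top H_i\zeta_i\le v,\qquad\mathbb E\|\psi_i\|^3\le b.$$
*If $\gamma L\le\lambda$, then*
$$\mathbb Ef(\hat x)-\min_{\mathcal X}f\le\frac{\eta w+\lambda D^2/2}{\gamma n}+\gamma v+\frac{2Db\gamma^2}{\eta^2}.$$

Thus the gradient needs to be accurate only in the metric $H_i$. The server knows this metric, but the clients do not.

### C. Lower bounds for over-the-air optimization

The first bound allows any amount of public randomness.

**Theorem III.3.** *Let $p=\max\{\sigma^2/B^2,1/K\}$. For every domain and every $K$,*
$$\underline{\mathcal R}_\infty\ge\frac{c\,\sigma w}{\sqrt\kappa},\qquad\kappa=\min\Big\{\ln(1+p\,\mathtt{SNR}),\ 1+\frac{d\,\mathtt{SNR}\ln(eK)}K\Big\}.$$

The second shows the cost of limiting it.

**Theorem III.4.** *For every domain and all $K$ and $M$,*
$$\underline{\mathcal R}_M\ge c\,\sigma\min\left\{D\sqrt{\frac dM},\ \beta\sqrt{\frac K{\mathtt{SNR}\ln(eK)}}\right\}.$$

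*Remark 1.* The two terms correspond to two kinds of scheme. If $M\ell>d/2$, the server can afford only $2MN/d$ queries. If $M\ell\le d/2$, the error for large $N$ is at least $c\sigma\beta/\sqrt{N\,\mathtt{SNR}\ln(eK)}$. At fixed SNR, the $\sqrt K$ gain from having many clients is then almost entirely lost.

## IV. A Linear Scheme with Few Public Bits

### A. Fixed sketches that serve every metric

A first attempt is to split the coordinates into $M$ blocks and let $U$ select one. Each coordinate is then observed about $N/d$ times. If a diameter of $\mathcal X$ and the gradient noise both lie along one coordinate, nothing is gained over Theorem III.1.

We add a constant factor of redundancy. There are then many unbiased decoders, and the server can choose one that suits its current metric.

**Lemma IV.1.** *There is a universal integer $C_0$ such that, if $M\ell\ge C_0d$, there exist $A_1,\dots,A_M\in\mathbb R^{\ell\times d}$ with*
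$$\frac1M\sum_jA_j^\top A_j\preceq4\ell I\tag{3}$$
*and the following property. For every positive definite $H$, there exist $R_1,\dots,R_M\in\mathbb R^{d\times\ell}$ with $\frac1M\sum_jR_jA_j=I$ and, for all $j$,*
$$\|R_j^\top HR_j\|\le\frac C\ell\Big(\|H\|+\frac{\operatorname{tr}H}\ell\Big),\qquad\operatorname{tr}(R_j^\top HR_j)\le\frac{C\operatorname{tr}H}\ell.\tag{4}$$

For $\ell=1$ this follows from Kashin's representation [12], [13]. For larger $\ell$, the main step is a quantitative analogue of the subspace design property from coding theory [14]. Given $H$, finding the $R_j$ is a convex feasibility problem. We take its solution of least Frobenius norm.

### B. The scheme

By using fewer public values if necessary, assume $M\le C_0d$. Let $\ell=\lceil C_0d/M\rceil$, and let $U$ be uniform on $\{1,\dots,M\}$.

*a) Encoding.* Each client sends $\frac{\sqrt P}{2B}A_U\hat g_k$. This meets the power constraint by (3). After rescaling, the server has
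$$y=A_U\Big(\frac1K\sum_k\hat g_k\Big)+e,\qquad e\sim\mathcal N\Big(0,\frac{4B^2}{K\,\mathtt{SNR}}I_\ell\Big).\tag{5}$$

*b) Querying.* The server runs Algorithm 1 with $\lambda=\sigma\sqrt\ell/D$ and $\eta=\bar\sigma$. Put
$$m=\lceil8\ln N\rceil,\qquad n_0=2M\ell m,\qquad n=\lfloor N/n_0\rfloor,\qquad\gamma=\sqrt{Kn_0/n}.$$
In step $i$, it queries $x_i$ exactly $2Mm$ times, at a cost of $n_0$ channel uses. Let $\bar y_j$ be the average of the first $m$ outputs with $U=j$. If some value occurs fewer than $m$ times, the server stops and outputs $0$.

*c) Decoding.* Let $\epsilon_0=\min\{1/\lambda,w/(\eta d)\}$. The server applies Lemma IV.1 to $H=H_i+\epsilon_0I$ and sets $\psi_i=\frac1M\sum_jR_j\bar y_j$.

**Theorem IV.2.** *For every domain and all $K$ and $M$, this protocol has error at most*
$$\frac C{\sqrt{KN}}\left(\sigma D\sqrt{\frac dM}+\bar\sigma w\right)+O\Big(\frac{\ln^2N}N\Big)$$
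*as $N\to\infty$. The constant in the last term may depend on all parameters other than $N$, but not on $f$ or the gradient laws.*

*Remark 2.* The clients need to know neither $\sigma$ nor $\mathcal X$. A common counter modulo $M$ could replace $U$ in this scheme. In the model of [1] there is no such counter, and $U$ is the only way for the clients to change encoders together.

## V. The Trade-off between Geometry and Randomness

**Theorem V.1.** *Assume (1). For every $M\in\{1,2,\dots,\infty\}$,*
$$c\left(\sigma D\sqrt{\frac dM}+\bar\sigma w\right)\le\underline{\mathcal R}_M\le\overline{\mathcal R}_M\le C\left(\sigma D\sqrt{\frac dM}+\bar\sigma w\right).$$

Indeed, (1) gives $\kappa\le\min\{\sigma^2\mathtt{SNR}/B^2,2\}$, so Theorem III.3 yields $\underline{\mathcal R}_M\ge c\bar\sigma w$. It also makes the first term of Theorem III.4 the smaller one. Theorem IV.2 supplies the upper bound.

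*Remark 3.* Under (1), the number of public values that is necessary and sufficient to attain the order of the unrestricted rate is, up to constants,
$$\max\left\{1,\ \frac{dD^2}{w^2}\cdot\frac{\sigma^2}{\sigma^2+B^2/\mathtt{SNR}}\right\}.$$
For the Euclidean ball, Theorem III.1 is already optimal up to constants. The same holds on every domain when $M=1$ and $\mathtt{SNR}\ge B^2/\sigma^2$.

*Remark 4.* For $M=\infty$, the factor $(D/\beta)^2$ can be dropped from (1). If in addition $\mathtt{SNR}\le B^2/\sigma^2$, the first condition in (1) suffices.

## VI. Proofs

### Difficult oracles for the lower bounds

We use linear objectives $f_\theta(x)=\langle\theta,x\rangle$, with gradient laws that do not depend on the query.

Let $\mathcal S=\{\Sigma\succeq0:\operatorname{tr}\Sigma=1\}$. For $\Sigma\in\mathcal S$, put
$$\bar\Sigma=\tfrac12(\Sigma+I/d),\qquad W=G\,\mathbf 1\{G^\top\bar\Sigma G\le9\},\qquad\Theta=\mathbb EWW^\top.$$
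Then
$$\|W\|^2\le18d,\qquad\mathbb Ee^{\langle u,W\rangle}\le e^{\|u\|^2/2},\qquad\tfrac23I\preceq\Theta\preceq I.\tag{6}$$
The second bound follows from symmetry and $\cosh\langle u,W\rangle\le\cosh\langle u,G\rangle$. For the third, truncation removes at most $\frac19\mathbb E[\langle u,G\rangle^2G^\top\bar\Sigma G]\le\frac13$ from the variance in a unit direction $u$.

Let $p\in[\max\{\sigma^2/B^2,1/K\},1]$, and let $\delta$ be an independent Bernoulli($p$) variable. Let $P_0$ be the law of
$$X=\frac{\sigma\delta}{3\sqrt p}\bar\Sigma^{1/2}W,\qquad\text{and set}\qquad\xi=(\mathbb E_0XX^\top)^{-1}X=\frac{3\delta}{\sigma\sqrt p}\bar\Sigma^{-1/2}\Theta^{-1}W.\tag{7}$$
By (6), $K\|\xi\|\le\Lambda:=27dK^{3/2}/\sigma$.

For $\|\theta\|\le1/(2\Lambda)$, every client uses the law $dP_\theta=(1+\langle\theta,\xi\rangle)\,dP_0$. Its mean is $\theta$, since $\mathbb E_0X\xi^\top=I$. Also $\|X\|\le\sigma/\sqrt p\le B$ and $\mathbb E_\theta\|X\|^2\le2\sigma^2/9$. Hence (2) holds.

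Fix a scheme. Its observations are i.i.d. across queries. At $\theta=0$, one observation has score $S_0=\mathbb E_0[\sum_k\xi_k\mid O]$ and Fisher information $J=J(\Sigma)=\mathbb E_0S_0S_0^\top$. Define
$$\mu=\mathbb E_0\Big[\sum_k\delta_kW_k\,\Big|\,O\Big].$$
From (6), (7) and $\Sigma\preceq2\bar\Sigma$,
$$\operatorname{tr}(\Sigma J)\le\frac{41}{p\sigma^2}\,\mathbb E_0\|\mu\|^2.\tag{8}$$

### A. A general recipe for lower bounds

The first lemma integrates by parts against a prior, as in the van Trees inequality and the score attack of [15].

**Lemma VI.1.** *Suppose that $u^\top Ju\le\ell j\|u\|^2$ for all $u$ in a subspace $\mathcal V$, where $j>0$. If $N\ge N_0(d,K,\sigma,j)$, every protocol using this scheme has worst-case error*
$$\mathcal E\ge\frac{w_{\mathcal V}}{56\sqrt{Nj}},\qquad w_{\mathcal V}=\mathbb E\,h(\Pi_{\mathcal V}G).$$

*Proof.* Let $\epsilon=1/(14\sqrt{Nj})$ and $r_0=\epsilon\sqrt d$. Take $N$ large enough that $r_0\le1/(2\Lambda)$.

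The likelihood ratio of one observation is $\mathcal L_\theta=\mathbb E_0[\prod_k(1+\langle\theta,\xi_k\rangle)\mid O]$. For $\|\theta\|\le r_0$, it satisfies
$$\mathcal L_\theta\ge\tfrac12,\qquad\|\nabla\mathcal L_\theta\|\le2\Lambda,\qquad\|\nabla^2\mathcal L_\theta\|\le2\Lambda^2.$$
The score $S_\theta=\nabla\mathcal L_\theta/\mathcal L_\theta$ therefore has norm at most $4\Lambda$. For unit $u\in\mathcal V$,
$$\mathbb E_\theta\langle u,S_\theta\rangle^2\le2\,\mathbb E_0\langle u,\nabla\mathcal L_\theta\rangle^2\le4\ell j+16\Lambda^4r_0^2.\tag{9}$$

Draw $\theta=\epsilon\Pi_{\mathcal V}G$, and run the protocol on $\bar\theta=\theta/\max\{1,\|\theta\|/r_0\}$. The map $F(\theta)=\mathbb E_{\bar\theta}\Pi_{\mathcal V}\hat x$ is Lipschitz on $\mathcal V$. By homogeneity,
$$h(-\theta)+\langle\theta,F(\theta)\rangle\le\mathcal E\max\{1,\|\theta\|/r_0\}.$$
Taking expectations and integrating by parts gives
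$$2\mathcal E\ge\epsilon w_{\mathcal V}+\epsilon^2\,\mathbb E\operatorname{div}F(\theta).\tag{10}$$

For almost every $\theta$, the derivative of $\theta\mapsto\bar\theta$ is a symmetric contraction $\Delta$ of $\mathcal V$. Fix such a $\theta$. The vectors $v_t=\Delta\Pi_{\mathcal V}S_{\bar\theta}(O_t)$, $t\le T$, are i.i.d. and centered, and
$$-\operatorname{div}F(\theta)=-\mathbb E_{\bar\theta}\Big\langle\hat x,\sum_tv_t\Big\rangle\le\mathbb E_{\bar\theta}\,h\Big(-\sum_tv_t\Big).$$
Since $h$ is sublinear, symmetrization bounds the last term by $2\mathbb Eh(\sum_t\varepsilon_tv_t)$, with independent random signs $\varepsilon_t$. Jensen's inequality bounds this in turn by $\sqrt{2\pi}\,\mathbb Eh(\sum_tg_tv_t)$, with independent standard normal $g_t$.

Given the $v_t$, the last sum is Gaussian with covariance at most $\Xi\,\Pi_{\mathcal V}$, where $\Xi=\|\sum_tv_tv_t^\top\|$. Adding an independent Gaussian vector to fill up this covariance can only increase the mean of $h$. Hence
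$$-\operatorname{div}F(\theta)\le w_{\mathcal V}\sqrt{2\pi\,\mathbb E\Xi}.$$
Bound the mean of $\sum_tv_tv_t^\top$ by (9), and its fluctuation in Frobenius norm. This gives
$$\mathbb E\Xi\le4Nj+16\Lambda^4Nr_0^2+16\Lambda^2\sqrt N\le2\pi Nj$$
for $N\ge N_0$, because $Nr_0^2$ does not depend on $N$. So $-\operatorname{div}F\le7w_{\mathcal V}\sqrt{Nj}$, and (10) gives $2\mathcal E\ge\epsilon w_{\mathcal V}/2$. ∎

The second lemma turns a trace bound into a bound in every direction. It uses the fixed-point argument for variational inequalities [16].

**Lemma VI.2.** *For every scheme and every admissible $p$, some $\Sigma\in\mathcal S$ satisfies $\|J(\Sigma)\|\le\operatorname{tr}(\Sigma J(\Sigma))$.*

*Proof.* We first check that $J$ is continuous in $\Sigma$. The vector $X$ is a fixed function of $\delta$ and an $\mathcal N(0,\bar\Sigma)$ vector, and $\bar\Sigma\succeq I/(2d)$. Its law is therefore continuous in total variation. For unit $u$ and $X_u=\langle u,\sum_kX_k\rangle$,
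$$\mathbb E_0\big(\mathbb E_0[X_u\mid O]\big)^2=\sup_{|g|\le KB}\mathbb E_0\big[2g(O)X_u-g(O)^2\big].$$
The right side is Lipschitz in total variation. The matrix $(\mathbb E_0XX^\top)^{-1}$ is continuous too, so $J$ is continuous.

By Brouwer's theorem, the map $\Sigma\mapsto\Pi_{\mathcal S}(\Sigma+J(\Sigma))$, with projection in Frobenius norm, has a fixed point $\Sigma$. At this point, $\operatorname{tr}(J(\Sigma)(\Sigma'-\Sigma))\le0$ for all $\Sigma'\in\mathcal S$. Take $\Sigma'=uu^\top$ for a top unit eigenvector $u$ of $J(\Sigma)$. ∎

### B. Information in one channel output

In this subsection $\theta=0$, and we rescale the channel so that $\sigma_z=1$. The next lemma combines the noise splitting of [1] with the argument of [4].

**Lemma VI.3.** $\mathbb E\|\mu\|^2\le Kp\ell\ln(1+2p\,\mathtt{SNR})$.

*Proof.* Call client $k$ active if $\delta_k=1$, and let $\nu$ be the number of active clients. If $\nu\ge1$, split $Z$ into $\nu$ independent pieces $Z_k$ of covariance $I/\nu$. Reveal the active set, the inactive clients' signals, and $Y_k=\varphi_k+Z_k$ for every active $k$. This can only increase the second moment of the conditional mean.

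Given $U$ and the active set, the new conditional mean is a sum of independent centered terms $\mathbb E[W_k\mid U,Y_k]$. By (6) and the Donsker–Varadhan inequality, any law $Q$ satisfies $\|\mathbb E_QW\|^2\le2\,\mathrm{KL}(Q\,\|\,P_W)$. Thus, given the active set, the Gaussian capacity bound yields
$$\mathbb E\big\|\mathbb E[W_k\mid U,Y_k]\big\|^2\le2I(W_k;Y_k\mid U)\le\ell\ln(1+\nu P).$$
Finally, with $\nu'\sim\mathrm{Bin}(K-1,p)$,
$$\mathbb E[\nu\ln(1+\nu P)]=Kp\,\mathbb E\ln(1+(1+\nu')P)\le Kp\ln(1+2KpP),$$
by Jensen's inequality and $Kp\ge1$. ∎

We next show that the sign of a weak signal can be replaced by a linear function of the channel noise. The main correction is again proportional to the sign, so corrections from different clients will be orthogonal.

**Lemma VI.4.** *Let $0<a\le1$, let $\omega$ be a fair sign, and let $t\sim\mathcal N(0,1)$ be independent of $\omega$. There is a function $\rho_a$ such that*
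$$\mathbb E\rho_a(t)^2\le Ca^2,\qquad\big|\mathbb E[\omega-at-\omega\rho_a(t)\mid t+a\omega]\big|\le Ce^{-2/a^2}.$$

*Proof.* Let $\phi$ be the standard normal density and let $\chi(x)=x\phi(x)$. The trapezoidal approximation to $\int_t^\infty\chi=\phi(t)$, with step $2a$, is
$$\tau(t)=a\chi(t)+2a\sum_{i\ge1}\chi(t+2ia).$$
Set $\rho_a(t)=1-\tau(|t|)/\phi(t)$. For $t\ge0$,
$$|\tau(t)-\phi(t)|\le2a\int_t^\infty|\chi'|\le2a(t+3)\phi(t).$$
This proves the first claim.

At $t+a\omega=y$, the conditional expectation in the second claim equals
$$\frac{\tau(|y-a|)-\tau(|y+a|)-a\chi(y-a)-a\chi(y+a)}{\phi(y-a)+\phi(y+a)}.$$
For all $y$, the definition of $\tau$ gives $\tau(y-a)-\tau(y+a)=a\chi(y-a)+a\chi(y+a)$. The numerator therefore vanishes for $y\ge a$. Being odd, it also vanishes for $y\le-a$.

For $|y|<a$, the denominator is at least $2\phi(2)$, and the numerator is
$$\tau(a-y)-\tau(y-a)=-2a\sum_{i\in\mathbb Z}\chi(y-a+2ia).$$
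The Fourier transform of $\chi$ has modulus $|s|e^{-s^2/2}$. By Poisson summation, the last expression has modulus at most
$$2\sum_{i\ge1}\frac{\pi i}ae^{-\pi^2i^2/(2a^2)}\le Ce^{-2/a^2}.\qquad∎$$

**Lemma VI.5.** *Let $p=1$. There is a subspace $\mathcal W_U$ of dimension at most $\ell$, determined by $U$, such that*
$$\mathbb E\|\Pi_{\mathcal W_U^\perp}\mu\|^2\le Cd\ell\,\mathtt{SNR}\ln(eK).\tag{11}$$
*Consequently,*
$$\mathbb E\|\mu\|^2\le K\ell+Cd\ell\,\mathtt{SNR}\ln(eK).\tag{12}$$

*Proof.* Condition on $U$. Write $W_k=\omega_k\widetilde W_k$, where $\widetilde W_k$ has the law of $W$ and $\omega_k$ is an independent fair sign. Let $\mathcal G$ be generated by all the pairs $(\widetilde W_k,V_k)$.

Client $k$ sends $c_k+\omega_kb_k$, where $c_k,b_k\in\mathbb R^\ell$ are functions of its own pair. Put $a_k=\|b_k\|$ and $E_U=\sum_k\mathbb E[a_k^2\mid U]$. By the power constraint, the mean of $E_U$ over $U$ is at most $\ell\,\mathtt{SNR}$. Define
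$$(\tilde b_k,\rho_k)=\begin{cases}\big(b_k,\ \rho_{a_k}(\langle b_k,Z\rangle/a_k)\big),&0<a_k^2\le1/\ln(eK),\\ (0,1),&a_k^2>1/\ln(eK),\\ (0,0),&a_k=0,\end{cases}$$
and
$$e_k=\mathbb E\big[\omega_k-\langle\tilde b_k,Z\rangle-\omega_k\rho_k\ \big|\ \mathcal G,Y,(\omega_i)_{i\ne k}\big].$$
In the last two cases, $e_k=0$. In the first, the conditioning reveals $\omega_kb_k+Z$, whose component orthogonal to $b_k$ is independent of $(\omega_k,\langle b_k,Z\rangle)$. Lemma VI.4 then gives $|e_k|\le Ce^{-2/a_k^2}\le Ca_k/K$. In all three cases, $\mathbb E[\rho_k^2\mid\mathcal G]\le Ca_k^2\ln(eK)$.

Let $\Gamma=\sum_k\mathbb E[\widetilde W_k\tilde b_k^\top\mid U]\in\mathbb R^{d\times\ell}$, and let $\mathcal W_U$ be its range. By the tower property, $\mu$ is the conditional expectation, given $O$, of
$$\Gamma Z+\Big(\sum_k\widetilde W_k\tilde b_k^\top-\Gamma\Big)Z+\sum_k\widetilde W_k\omega_k\rho_k+\sum_k\widetilde W_ke_k.$$
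The first term lies in $\mathcal W_U$. We bound the second moments of the others using $\|\widetilde W_k\|^2\le18d$.

- For the second term, independence of the clients gives $18dE_U$.
- For the third, the signs are independent and centered given $(\mathcal G,Z)$, which gives $CdE_U\ln(eK)$.
- For the fourth, Cauchy–Schwarz gives $CdE_U$.

Averaging over $U$ proves (11). Since $\sum_kW_k$ is independent of $U$ and has covariance at most $KI$, we also have $\mathbb E\|\Pi_{\mathcal W_U}\mu\|^2\le K\ell$. This proves (12). ∎

### C. Proof of Theorem III.3

Fix a scheme and take $p=\max\{\sigma^2/B^2,1/K\}$. Lemma VI.2, inequality (8) and Lemma VI.3 give a $\Sigma$ with
$$\|J\|\le82K\ell\,\sigma^{-2}\ln(1+p\,\mathtt{SNR}).$$
Taking $p=1$ instead and using (12) gives a $\Sigma$ with
$$\|J\|\le CK\ell\,\sigma^{-2}\big(1+d\,\mathtt{SNR}\ln(eK)/K\big).$$
Apply Lemma VI.1 with $\mathcal V=\mathbb R^d$ and $j=CK\kappa/\sigma^2$. Its threshold $N_0$ does not depend on the scheme, so the theorem follows. ∎

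### D. Proof of Theorem III.4

Fix a scheme with $M<\infty$, and take $p=1$.

*Case $M\ell>d/2$.* Let $u$ be the direction of a diameter of $\mathcal X$. Take $\Sigma=uu^\top$ and $\mathcal V=\mathbb Ru$. By (6) and (7),
$$u^\top Ju\le K\,\mathbb E_0\langle u,\xi\rangle^2\le\frac{27K}{\sigma^2}\le\ell\cdot\frac{54KM}{d\sigma^2}.$$
Here $w_{\mathcal V}=D/\sqrt{2\pi}$. Lemma VI.1 gives error at least $c\sigma D\sqrt{d/(MKN)}$.

*Case $M\ell\le d/2$.* Take $\Sigma=I/d$. Then $\Theta$ is a multiple of the identity, and $J\preceq21d\sigma^{-2}\,\mathbb E\mu\mu^\top$.

The subspace $\mathcal V_0$ orthogonal to all the spaces $\mathcal W_U$ has dimension at least $d/2$. By (11), the compression of $J$ to $\mathcal V_0$ has trace at most $Cd^2\ell\sigma^{-2}\mathtt{SNR}\ln(eK)$. Discard the eigenvalues that exceed $4/d$ times this bound; there are fewer than $d/4$ of them. This leaves a subspace $\mathcal V$ of dimension at least $d/4$ on which
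$$u^\top Ju\le Cd\ell\sigma^{-2}\,\mathtt{SNR}\ln(eK)\,\|u\|^2.$$
By the symmetry of $G$ and the definition of $\beta$,
$$w_{\mathcal V}\ge\tfrac\beta2\,\mathbb E\|\Pi_{\mathcal V}G\|\ge\beta\sqrt d/6.$$
Lemma VI.1 gives error at least $c\sigma\beta/\sqrt{N\,\mathtt{SNR}\ln(eK)}$.

In both cases, $N_0$ is independent of the scheme. ∎

### E. Proof of Lemma III.2

The function $\Psi$ is convex with gradient $\Pi_{\mathcal X}(z/\lambda)$. Hence $\nabla\Phi\in\mathcal X$ and $0\preceq\nabla^2\Phi\preceq I/\lambda$. As in [11], Gaussian integration by parts gives
$$\operatorname{tr}\nabla^2\Phi(z)=\eta^{-1}\,\mathbb E\langle G,\nabla\Psi(z+\eta G)\rangle\le w/\eta.$$
The second derivative of $\nabla\Phi$ along a unit vector $u$ is $\eta^{-2}\mathbb E[(\langle u,G\rangle^2-1)\nabla\Psi(z+\eta G)]$, which has norm at most $2D/\eta^2$. Therefore
$$\|x_{i+1}-x_i+\gamma H_i\psi_i\|\le D\gamma^2\|\psi_i\|^2/\eta^2.\tag{13}$$

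Let $x^*$ minimize $f$. Since $\Phi$ is convex with $1/\lambda$-Lipschitz gradient,
$$\gamma\langle\psi_i,x_{i+1}\rangle\le\Phi(z_i)-\Phi(z_{i+1})-\tfrac\lambda2\|x_{i+1}-x_i\|^2.$$
Convexity and smoothness of $f$ give
$$f(x_{i+1})-f(x^*)\le\langle\psi_i-\zeta_i,x_{i+1}-x^*\rangle+\tfrac L2\|x_{i+1}-x_i\|^2.$$
Combine these using $\gamma L\le\lambda$, and sum over $i$:
$$\gamma\sum_i\big(f(x_{i+1})-f(x^*)\big)\le\Phi(0)-\Phi(z_{n+1})+\langle z_{n+1},x^*\rangle-\gamma\sum_i\langle\zeta_i,x_{i+1}-x^*\rangle.$$
We have $\Phi(0)\le\eta w$ and $\Phi(z)\ge\langle z,x^*\rangle-\lambda D^2/2$. Since $\zeta_i$ is conditionally centered, (13) gives
$$-\mathbb E\langle\zeta_i,x_{i+1}-x^*\rangle\le\gamma v+2Db\gamma^2/\eta^2.$$
Divide by $\gamma n$ and use the convexity of $f$. ∎

### F. Proof of Lemma IV.1

Take the entries of the $A_j$ to be independent standard Gaussians. We use three standard facts [17].

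- A $b$-Lipschitz function of a standard Gaussian vector falls below its mean by $t$ with probability at most $e^{-t^2/(2b^2)}$.
- An $n\times d$ standard Gaussian matrix has norm above $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$.
- A subset of the unit ball of a $k$-dimensional normed space has an $\epsilon$-net of size at most $(1+2/\epsilon)^k$.

For $C_0\ge4$, the second fact shows that (3) fails with probability at most $e^{-M\ell/8}$.

*Step 1: orthonormal columns.* Let $1\le r\le\min\{\ell,d\}$, and let $Q\in\mathbb R^{d\times r}$ have orthonormal columns. Put $F(Q)=\frac1M\sum_j\|A_jQ\|_*$. The singular values $s_1\ge s_2\ge\cdots$ of $A_jQ$ satisfy
$$\mathbb E\sum_is_i^2=\ell r,\qquad\mathbb E\sum_is_i^4=\ell r(\ell+r+1)\le3\ell^2r.$$
Hölder's inequality gives $\mathbb EF(Q)\ge r\sqrt{\ell/3}$. As a function of the Gaussian entries, $F(Q)$ is $\sqrt{r/M}$-Lipschitz. Thus
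$$\mathbb P\big(F(Q)<0.55\,r\sqrt\ell\big)\le e^{-crM\ell}.$$
Under (3), $|F(Q)-F(Q')|\le2r\sqrt\ell\,\|Q-Q'\|$. For each $r$, take a $1/40$-net of these matrices in operator norm, of size at most $81^{dr}$. If $C_0$ is large, a union bound shows that with positive probability (3) holds and
$$F(Q)\ge r\sqrt\ell/2\qquad\text{for all such }r\text{ and }Q.\tag{14}$$
Fix matrices $A_j$ with these properties.

*Step 2: all matrices of rank at most $\ell$.* Let $r=64i+1\le\min\{\ell,d\}$, with $i\geq 0$ an integer. Then
$$\|A_jQ\|_*\le\sqrt i\,\|A_jQ\|_F+r\,s_{i+1}(A_jQ).$$
By (3), the first term on the right averages to at most $2\sqrt{i\ell r}\le r\sqrt\ell/4$. So (14) implies $\frac1M\sum_js_{i+1}(A_jQ)\ge\sqrt\ell/4$.

Now let $X$ have $d$ rows and rank at most $\ell$. If $r\le\operatorname{rank}X$, let $Q$ consist of its top $r$ left singular vectors. Since $XX^\top\succeq s_r(X)^2QQ^\top$, we have $s_{i+1}(A_jX)\ge s_r(X)\,s_{i+1}(A_jQ)$. Summing over $i$ gives
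$$\frac1M\sum_j\|A_jX\|_*\ge\frac{\sqrt\ell}4\sum_{i\ge0}s_{64i+1}(X)\ge\frac{\sqrt\ell}{256}\|X\|_*.\tag{15}$$

*Step 3: duality.* For $r\le\ell$, consider the compact convex set
$$\Big\{\frac1M\sum_jT_jA_j:\ T_j\in\mathbb R^{r\times\ell},\ \|T_j\|\le256/\sqrt\ell\Big\}\subset\mathbb R^{r\times d}.$$
By (15), its support function is at least the nuclear norm. It therefore contains the unit ball of the operator norm. In particular, every $Q$ with $r$ orthonormal columns has a representation
$$Q^\top=\frac1M\sum_jT_j(Q)A_j,\qquad\|T_j(Q)\|\le256/\sqrt\ell.$$

*Step 4: a general metric.* Put $r=\min\{\ell,\lfloor\operatorname{tr}H/\|H\|\rfloor\}\ge1$ and $\bar H=rH/\operatorname{tr}H$. The matrix $\bar H$ has trace $r$ and eigenvalues in $(0,1]$, so it is a finite convex combination of rank-$r$ projections. Write this combination as $\bar H=\mathbb E[QQ^\top]$, and set
$$R_j=\bar H^{-1}\,\mathbb E[Q\,T_j(Q)].$$
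Then $\frac1M\sum_jR_jA_j=I$. For $y\in\mathbb R^\ell$, Cauchy–Schwarz gives
$$y^\top R_j^\top\bar HR_jy=\mathbb E\langle Q^\top R_jy,T_jy\rangle\le\big(y^\top R_j^\top\bar HR_jy\big)^{1/2}\big(\mathbb E\|T_jy\|^2\big)^{1/2}.$$
Hence $R_j^\top\bar HR_j\preceq\mathbb E[T_j^\top T_j]$. The right side has norm at most $2^{16}/\ell$ and trace at most $2^{16}r/\ell$. Multiply by $\operatorname{tr}H/r$, which is at most $\operatorname{tr}H/\ell+2\|H\|$, to obtain (4). ∎

### G. Proof of Theorem IV.2

By Chernoff's bound, the server stops early with probability at most $nMe^{-m/4}\le1/N$. The error is always at most $BD$. At an additive cost of $BD/N$, we may therefore analyze a run in which any missing outputs are supplied for free.

Condition on the past at step $i$. Let $\Omega$ be the covariance of $\frac1K\sum_k\hat g_k$ at $x_i$, so that $\operatorname{tr}\Omega\le\sigma^2/K$. By (5), the $\bar y_j$ are independent, with means $A_j\nabla f(x_i)$ and covariances
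$$\frac1m\Big(A_j\Omega A_j^\top+\frac{4B^2}{K\,\mathtt{SNR}}I\Big).$$
Thus $\psi_i$ is unbiased. By (3), $\sum_j\operatorname{tr}(A_j\Omega A_j^\top)\le4M\ell\sigma^2/K$. Applying (4) with $H=H_i+\epsilon_0I$ gives
$$\mathbb E\,\zeta_i^\top H_i\zeta_i\le\frac C{KM\ell m}\big(\ell\sigma^2\|H\|+\bar\sigma^2\operatorname{tr}H\big).$$
By Lemma III.2, $\|H\|\le2/\lambda$ and $\operatorname{tr}H\le2w/\eta$. Put $\mathcal R=\sigma D\sqrt\ell+\bar\sigma w$. With our choices of $\lambda$ and $\eta$, the right side is at most $v=C\mathcal R/(Kn_0)$, and $\eta w+\lambda D^2/2\le\mathcal R$.

Since $H\succeq\epsilon_0I$, inequality (4) bounds $\|R_j\|$ uniformly. Hence $\mathbb E\|\psi_i\|^3$ is bounded independently of $N$, $i$, $f$ and the gradient laws. Also $\gamma^2=O(\ln^2N/N)$, so $\gamma L\le\lambda$ for large $N$. Lemma III.2 now bounds the error by
$$\frac{C\mathcal R}{\sqrt{Kn_0n}}+O\Big(\frac{\ln^2N}N\Big).$$
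For large $N$ we have $n_0n\ge N/2$. The theorem follows from $\sqrt\ell\le\sqrt{C_0d/M}+1$ and $D\le\sqrt{2\pi}\,w$. The latter inequality also shows that replacing a larger $M$ by $C_0d$ costs only a constant factor. ∎

## VII. Conclusion

Under condition (1) and as $N\to\infty$, the factor $D\sqrt d$ in the upper bound of [1] for scaled transmission can be lowered to the Gaussian width of the domain, and no further. With $M$ public values, a term $\sigma D\sqrt{d/M}$ remains, and private coins cannot remove it.

We have not determined the trade-off when (1) fails. This includes SNRs of order $K$ and above, where the digital schemes of [1] operate. It also includes systems with few clients, where a client may be able to announce its private coins over the channel. Sharp bounds at finite $N$ remain open as well.
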